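# Limits to efficient estimation in regression with conditionally centered errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the efficiency bound can be attained in parametric regression with conditionally centered errors. The target is a linear function of the parameter, or a functional $E[h(\varepsilon)]$ such as the error distribution function at a point. For a smooth regression model with a uniform covariate, we show that any estimator that is efficient for all smooth finite normal mixtures fails to be $n^{1/2}$-consistent at some fixed homoscedastic law with finite Fisher information.

Suppose now that the conditional variance lies between unknown positive constants and that a preliminary $n^{1/2}$-consistent parameter estimator is available. If the conditional Fisher information is assumed to have a moment of order $q$, an efficient estimator exists exactly when $q\ge2$. For $1\le q<2$ a positive bound can be attained up to any factor greater than one. For $q<1$, in the location model, it cannot be attained up to any finite factor. We also characterize the tail conditions that permit efficient estimation.

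*Key words and Phrases.* Conditional moment restriction, information bound, weighted least squares, uniform integrability, contiguity.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where
$$Y=r_\vartheta(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,$$
and $\vartheta$ varies in an open set $\Theta\subset\mathbf R^d$. This is the nonlinear type II model of Müller, Schick and Wefelmeyer (2004), henceforth MSW. We want to estimate
$$\chi=b^\top\vartheta+E[h(\varepsilon)]$$
for a given vector $b$ and function $h$. Our question is whether the efficiency bound for $\chi$ can be attained without knowledge of the error law.

Write $M$ for the law of $X$, $f(x,\cdot)$ for the conditional error density, and $\dot r=\dot r_\vartheta$ for the gradient of $r_\vartheta$ in $\vartheta$. Put
$$\tau^2(X)=E(\varepsilon^2\mid X),\qquad \rho(X)=E(\varepsilon h(\varepsilon)\mid X),\qquad J(x)=\int\frac{f'(x,z)^2}{f(x,z)}\,dz .$$
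Let $m$ be the gradient at zero of $\eta\mapsto E[h(Y-r_{\vartheta+\eta}(X))]$, and let
$$\tilde R=E[\dot r\dot r^\top/\tau^2],\qquad \beta=\tilde R^{-1}\big(b+m+E[\rho\dot r/\tau^2]\big).$$
By (2.7) and (2.8) of MSW, the efficient influence function is
$$t(X,\varepsilon)=h(\varepsilon)-E[h(\varepsilon)]+a(X)\varepsilon,\qquad a=(\beta^\top\dot r-\rho)/\tau^2. \tag{1.1}$$
Its variance is
$$V=\operatorname{Var}h(\varepsilon)-E[\rho^2/\tau^2]+\beta^\top\tilde R\beta .$$
For $h=0$ this is the bound of Chamberlain (1987), the variance of weighted least squares with known optimal weights.

An estimator $\hat\chi$ is *efficient* at a law if
$$\hat\chi=\chi+\frac1n\sum_{i=1}^n t(X_i,\varepsilon_i)+o_p(n^{-1/2}).$$
We call it *$K$-efficient* at that law if
$$\limsup_n E\big[n(\hat\chi-\chi)^2\wedge A\big]\le KV\qquad\text{for all }A>0.$$
Neither notion asks for uniformity over laws.

The efficiency theory of MSW uses three conditions on the errors.

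**Assumption A1.** The function $\tau^2$ is bounded and bounded away from zero.

**Assumption A2.** We have $\sup_x\int_{|z|>A}z^2f(x,z)\,dz\to0$ as $A\to\infty$.

**Assumption A3.** Each $f(x,\cdot)$ is absolutely continuous, and $E[J(X)]<\infty$.

Assumption A2 and the lower bound in A1 look like conveniences that a better estimator of the weights would remove. Theorem 1 shows that no estimator can dispense with either one. It concerns a smooth regression model with a uniform covariate, and applies to the components of $\vartheta$, to $P(\varepsilon\le z)$ and to $E|\varepsilon|$, among others.

Suppose that an estimator is efficient whenever $f$ is a finite normal mixture with smooth weights. Then it is not even $n^{1/2}$-consistent at some fixed law satisfying A3 and $\tau^2\equiv1$. In a linear model, ordinary least squares is efficient for $\vartheta$ at that law. The estimator also fails at a law satisfying A2, A3 and $\tau^2\le1$, for which $1/\tau^2$ is as integrable as we please.

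We then determine what can replace A2. Keep A1, suppose that a preliminary $n^{1/2}$-consistent estimator of $\vartheta$ is available, and consider the model defined by $E[J(X)^q]<\infty$. The Corollary in Section 5 gives two sharp thresholds.

| Exponent | What a single estimator can achieve throughout the model |
|---|---|
| $q\ge2$ | efficiency |
| $1\le q<2$ | $K$-efficiency for any prescribed $K>1$ (where $V>0$), but not efficiency |
| $0<q<1$, location model | not $K$-efficiency for any finite $K$ |

Assumption A3 is the case $q=1$. Theorem 5 treats submodels of A1 and A3 defined by tail conditions. In such a model, efficient estimation is possible if and only if there is one function $\psi\uparrow\infty$ with $E[\varepsilon^2\psi(|\varepsilon|)]<\infty$ throughout the model.

The exponent $2$ arises as follows. Suppose that the errors have a small variance $v$ on a covariate set of probability $p$. An efficient estimator must give them a weight of order $1/v$. Shift these errors by $un^{-1/2}$, and restore mean zero and variance one with a remote mixture component. The expected number of observations from that component is about $pu^2$, while the standardized bias is about $up/v$. The first can be small and the second large precisely when $p/v^2$ is large.

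Efficient estimators of $\vartheta$ with estimated weights go back to Carroll (1982) and Robinson (1987); see also Newey (1993). They work with variances bounded away from zero and with moments beyond the second. MSW estimate their correction term under A1 and A2, for a covariate with a density on $[0,1]$. Our Theorem 3 gives one estimator that covers A1 and A2 with general covariates. Under a prescribed moment beyond the second, however slight, it needs only an integrability condition in place of bounds on $\tau^2$.

The closest negative result known to us is that of Ritov and Bickel (1990). They exhibit functionals with finite efficiency bounds that have no $n^{1/2}$-consistent estimator. The obstruction here is different: $n^{1/2}$-consistent estimators exist, and they are lost only when efficiency is demanded. Robins and Ritov (1997) and Young and Shah (2024) study restrictions on efficient estimation that come from requiring uniformity, whereas our failures occur at fixed laws. Klaassen (1987) relates the existence of asymptotically linear estimators to estimability of their influence functions.

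Hiding a change of mean in remote mass is the device of Bahadur and Savage (1956). We combine it with contiguity and a classical gliding hump argument. In Section 3 we also use a change of measure of the kind found in Brown and Low (1996). The estimators are constructed in Section 4, and Section 5 puts the upper and lower bounds together.

## 2. Lower bounds for efficient estimators

In this section we work under the following condition.

**Assumption S.** The covariate is uniform on $[0,1]$. The gradient $\dot r_\vartheta(x)$ is continuous on $\Theta\times[0,1]$, and $\int\dot r_\vartheta\dot r_\vartheta^\top dx$ is positive definite. One of the following holds:

* $h=0$ and $b\ne0$;
* $b=0$, and $h$ is the sum of a Lipschitz function and a function of bounded variation, and is not almost everywhere equal to an affine function.

Put $\mu(x,s)=\int h(z-s)f(x,z)\,dz$. We have $f(x,z)\le\int|f'(x,y)|\,dy\le J(x)^{1/2}$. Treating the two parts of $h$ separately, we see that $\mu(x,\cdot)$ is continuously differentiable when $J(x)$ is finite, and that
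$$\begin{gathered}|\mu'(x,s)|\le C\big(1+J(x)^{1/2}\big),\qquad |\rho|\le C(\tau+\tau^2),\\ \int\big(h(z-s)-h(z-s')\big)^2f(x,z)\,dz\le C|s-s'|\big(|s-s'|+J(x)^{1/2}\big).\end{gathered}\tag{2.1}$$
Under A3, dominated convergence gives $m=\int\mu'(x,0)\dot r(x)\,dx$. Assumptions S and A3 also imply Assumption R of MSW and, by (2.1), their Assumption H if $h$ is nondecreasing.

Let $\varphi_v$ be the $N(0,v)$ density. Let $\mathcal N$ consist of the conditional densities
$$f(x,z)=\sum_{j=1}^N\kappa_j(x)g_j(z),$$
where $N$ is finite, the $\kappa_j$ are nonnegative $C^\infty$ functions with sum one, and each $g_j$ is a finite normal mixture with mean zero. Every member of $\mathcal N$ satisfies A1 to A3 and has sub-Gaussian tails.

We use two facts about normal mixtures. First, Fisher information is convex, so a mixture whose components have variance at least $v$ has information at most $1/v$.

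Second, let $P^0$ and $P^1$ be laws of $(X,Y)$ with the same covariate distribution, whose conditional densities are normal mixtures with the same weights. Suppose that corresponding components either coincide, or have a common variance of at least $v$ and means that differ by $s$. By convexity of $(y,z)\mapsto y^2/z$, the second moment of $dP^1/dP^0$ under $P^0$ is at most $e^{s^2/v}$. Hence, for any event $E_n$ determined by $n$ observations,
$$P^1(E_n)\le\big(e^{ns^2/v}P^0(E_n)\big)^{1/2}.\tag{2.2}$$

We fix $\vartheta$ and first find a law from which to start.

**Lemma 1.** *Under Assumption S there is an $f_0\in\mathcal N$ with $\tau^2\equiv1$ and $\beta\ne0$.*

**Proof.** If $h=0$, take $f_0=\varphi_1$. Otherwise put
$$\Lambda(g)=\int h(z)\big(g'(z)+zg(z)\big)\,dz .$$
For $f\in\mathcal N$ with $\tau^2\equiv1$ we have $\tilde R\beta=\int\Lambda(f(x,\cdot))\dot r(x)\,dx$. Since $\Lambda(\varphi_1)=0$, it suffices to find a finite normal mixture $g$ with mean zero, variance one and $\Lambda(g)\neq0$. We can then take $f_0=(1-\kappa)\varphi_1+\kappa g$ for a smooth $\kappa:[0,1]\to[0,1]$ with $\int\kappa\dot r\,dx\ne0$.

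Suppose there is no such $g$. With $H=h*\varphi_{1/2}$ we have
$$\lambda(s):=\Lambda\big(\varphi_{1/2}(\cdot-s)\big)=sH(s)-H'(s)/2 .$$
Then $\lambda$ integrates to zero under every finitely supported probability measure with mean zero and variance $1/2$.

Let $\nu=\nu_+-\nu_-$ be a finitely supported signed measure that annihilates $1,s,s^2$. For small $\epsilon>0$ there is a positive two-point measure $\omega$ such that both $\omega+\epsilon\nu_+$ and $\omega+\epsilon\nu_-$ are probability measures of the above kind. Thus $\int\lambda\,d\nu=0$. It follows that $\lambda$ is a polynomial of degree at most two, necessarily of the form $c_1s+c_2(s^2-1/2)$.

Solving the differential equation gives $H(s)=c_1+c_2s+c_3e^{s^2}$. Since $h$ grows at most linearly, $c_3=0$. Gaussian convolution is injective on functions of polynomial growth, so $h$ is almost everywhere affine. This contradicts Assumption S. □

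For $s,v,w>0$ define
$$g_{s,v,w}=(1-\pi)\varphi_v(\cdot-s)+\pi\varphi_v(\cdot+w/s),\qquad \pi=\frac{s^2}{s^2+w}.\tag{2.3}$$
This density has mean zero and variance $v+w$. Its total variation distance from $\varphi_v(\cdot-s)$ is at most $\pi\le s^2/w$.

The next lemma produces a whole family of unfavorable laws. The freedom to choose the set $S$ will be needed in Theorem 5.

**Lemma 2.** *Suppose Assumption S holds and $\hat\chi$ is efficient at $(\vartheta,f)$ for every $f\in\mathcal N$. Let positive numbers $\bar v_k$, $k\ge2$, be given. Then there are numbers $0<v_k\le\bar v_k\wedge k^{-1}$ and $s_k>0$, increasing integers $n_k$, disjoint intervals $U_k$ of length $p_k=k^4v_k^2$, and smooth functions $\kappa_k:[0,1]\to[0,1]$ supported in $U_k$, such that*
$$p_{k+1}\le p_k/2,\qquad \sum_k p_k/v_k<\infty,$$
*and the following holds. Take any infinite set $S\subset\{2,3,\dots\}$ and any $w_k\in\{1/k,\,1-v_k\}$. Let*
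$$f_S=(1-\kappa_k)f_0+\kappa_k\,g_{s_k,v_k,w_k}\quad\text{on }U_k,\quad k\in S,$$
*and $f_S=f_0$ elsewhere. Then $J\le1/v_k$ on $U_k$, and under $(\vartheta,f_S)$,*
$$n_k^{1/2}|\hat\chi_{n_k}-\chi|\to\infty\quad\text{in probability as }k\to\infty\text{ in }S .$$

**Proof.** Let $\beta_0\neq0$ be the value of $\beta$ at $f_0$. The continuous function $\beta_0^\top\dot r$ is not identically zero. Changing the signs of $\chi$ and $\hat\chi$ if necessary, we may assume that $\beta_0^\top\dot r\ge4c>0$ on an interval $I$. We shall place the $U_k$ side by side in $I$ and require
$$p_k/v_k=k^4v_k\le\delta2^{-k}\tag{2.4}$$
for a small $\delta\le|I|$. The constants $C$ below depend neither on $k$ nor on the choices made in the construction, and they remain valid when $\delta$ is decreased.

*Uniform bounds.* Consider any density obtained from $f_0$ by replacing it, on finitely many $U_k$, with $(1-\kappa_k)f_0+\kappa_kg$. Here $g$ is $\varphi_{v_k}$ or a density $g_{s,v_k,w}$ with $w\le1-v_k$. For small $\delta$ we have $v_k\le\tau^2\le1$ and $J\le1/v_k$ on $U_k$.

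By (2.1), the integrands defining $\tilde R$, $m$ and $E[\rho\dot r/\tau^2]$ are bounded by $C/v_k$ on $U_k$. By (2.4), these three quantities are therefore within $C\delta$ of their values at $f_0$. For small $\delta$, all such densities satisfy
$$\beta^\top\dot r\ge3c\ \text{ on }I,\qquad\|\beta\|\le C,\qquad V\le C.\tag{2.5}$$

*Stage $k$.* Suppose the earlier stages are complete. Choose $v=v_k\le\bar v_k$ so small that (2.4) holds and, if $k>2$,
$$p=p_k\le\min\{p_{k-1}/2,\ 1/(kn_{k-1})\}.\tag{2.6}$$
Choose $\kappa=\kappa_k$ equal to one on all of $U_k$ except a set of length at most $vp$. Put $u=1/(k^3v)$ and $s=un^{-1/2}$. Then
$$up/v=k,\qquad pu^2=k^{-2},\qquad pu\le1.\tag{2.7}$$

On each earlier interval we may keep $f_0$ or use one of the two values of $w_j$. This gives finitely many densities $f\in\mathcal N$. Fix one of them, fix $w\in\{1/k,1-v\}$, and define
$$\begin{aligned}f^{(0)}&=(1-\kappa)f+\kappa\varphi_v,\\ f^{(1)}&=(1-\kappa)f+\kappa\varphi_v(\cdot-s),\\ f^{(2)}&=(1-\kappa)f+\kappa g_{s,v,w}.\end{aligned}$$
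Let $P^j$ be the law under which $\varepsilon=Y-r_\vartheta(X)$ has conditional density $f^{(j)}$, and put $\chi^{(j)}=b^\top\vartheta+E^j[h(\varepsilon)]$. The density $f^{(1)}$ is not centered and serves only for comparison.

Let $a$, $t$ and $V$ be computed at $f^{(0)}\in\mathcal N$. Where $\kappa=1$ we have $\tau^2=v$ and $|\rho|\le Cv^{1/2}\le c$, so $a\ge2c/v$ by (2.5). On the rest of $U_k$ we have $|a|\le C/v$. Hence, for small $\delta$,
$$u\int\kappa a\,dx\ \ge\ u\Big(\frac{2c(1-v)p}{v}-Cp\Big)\ \ge\ ck.\tag{2.8}$$

By efficiency, the statistic
$$R_n=n^{1/2}(\hat\chi-\chi^{(0)})-n^{-1/2}\sum_{i=1}^nt(X_i,\varepsilon_i)$$
tends to zero in probability under $P^0$. Since $ns^2/v$ does not depend on $n$, inequality (2.2) shows that it also does so under $P^1$. Moreover,
$$E^1[t]=\chi^{(1)}-\chi^{(0)}+s\int\kappa a\,dx,\qquad E^1[t^2]\to V\le C .$$
We obtain
$$n^{1/2}(\hat\chi-\chi^{(2)})=n^{-1/2}\sum_{i=1}^n\big(t(X_i,\varepsilon_i)-E^1[t]\big)+u\int\kappa a\,dx+n^{1/2}(\chi^{(1)}-\chi^{(2)})+R_n.\tag{2.9}$$
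For $n$ so large that $ks\le1$, the linear growth of $h$ and (2.3) give
$$|\chi^{(1)}-\chi^{(2)}|\le Cp\pi(1+s+w/s)\le Cps\le Cn^{-1/2}.$$
Apply Chebyshev's inequality to the first term in (2.9) and use (2.8). For large $n$ we get
$$P^1\big(n^{1/2}(\hat\chi-\chi^{(2)})<ck/2-C\big)\le C/k .$$
The total variation distance between the $n$-fold products of $P^1$ and $P^2$ is at most $np\pi\le pu^2/w\le1/k$. Therefore
$$P^2\big(n^{1/2}(\hat\chi-\chi^{(2)})<ck/2-C\big)\le C/k.\tag{2.10}$$
Choose $n=n_k$, larger than the earlier sample sizes, so that (2.10) holds for all of the finitely many $f$ and for both values of $w$. Put $s_k=un_k^{-1/2}$. This completes stage $k$.

*The limiting laws.* Let $k\in S$. The density $f_S$ agrees with one of the densities $f^{(2)}$ of stage $k$ outside $\bigcup_{j>k}U_j$. By (2.6), this union has length at most $2/(kn_k)$. Passing to $f_S$ thus changes the law of $n_k$ observations by at most $2/k$ in total variation. Since $\tau^2\le1$, it changes $\chi$ by at most $C/(kn_k)$. Hence (2.10) remains true under $f_S$ with a larger constant. □

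**Theorem 1.** *Suppose Assumption S holds and, for some $\vartheta$, the estimator $\hat\chi$ is efficient at $(\vartheta,f)$ for every $f\in\mathcal N$. Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. In each of the following cases there is a conditionally centered density $f$ with the stated properties such that, under $(\vartheta,f)$, we have $n^{1/2}|\hat\chi-\chi|\to\infty$ in probability along a subsequence.*

*(a) If $\Phi(y)=o(y^2)$ as $y\to\infty$, we can have $\tau^2\equiv1$, Assumption A3, and $E[\Phi(J(X))]<\infty$.*

*(b) For arbitrary $\Phi$, we can have $0<\tau^2\le1$, Assumptions A2 and A3, and $E[\Phi(1/\tau^2(X))]<\infty$.*

**Proof.** Apply Lemma 2 with $S=\{2,3,\dots\}$. Assumption A3 holds because $\sum p_k/v_k$ is finite.

For (a), take $w_k=1-v_k$, so that $\tau^2\equiv1$. Choose $\bar v_k$ such that $k^4v^2\Phi(1/v)\le2^{-k}$ for all $v\le\bar v_k$. Then $\sum p_k\Phi(1/v_k)$ is finite.

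For (b), take $w_k=1/k$ and $k^4\bar v_k^2\Phi(k)\le2^{-k}$. On $U_k$ we have $1/k\le\tau^2\le1$, which gives the integrability condition. The second moment of $g_{s_k,v_k,w_k}$ is at most $2/k$. The function $z^2$ is therefore uniformly integrable with respect to these densities, and A2 follows. □

## 3. Lower bounds for estimators that are efficient up to a factor

Without A3, even a fixed multiple of the bound is out of reach. We show this for the location model $Y=\vartheta+\varepsilon$ with $\vartheta\in\mathbf R$, $X$ uniform on $[0,1]$ and $\chi=\vartheta$. Here $V=1/E[\tau^{-2}]$.

**Theorem 2.** *In the location model, suppose that for some finite $K$ the estimator $\hat\vartheta$ is $K$-efficient at every $(\vartheta,f)\in\mathbf R\times\mathcal N$. Let $\Phi\ge0$ be nondecreasing with $\Phi(y)=o(y)$ as $y\to\infty$. Then there is a law in the model with $\tau^2\equiv1$ and $E[\Phi(J(X))]<\infty$ under which $n^{1/2}|\hat\vartheta-\vartheta|\to\infty$ in probability along a subsequence.*

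**Proof.** We may assume $K\ge1$. We construct laws $P_k$ with parameters $(\vartheta_k,f_k)$, where $f_k\in\mathcal N$ has $\tau^2\equiv1$ and all its normal components have variance at least $v_k$. Start with $\vartheta_1=0$, $f_1=\varphi_1$ and $v_1=n_1=1$.

At stage $k\ge2$ put $L=\exp(k^2/v_{k-1})$. Choose $v=v_k\le v_{k-1}/2$ so small that $p_k=kLv$ satisfies
$$p_k\le2^{-k-1}/n_{k-1},\qquad p_k\Phi(1/v)\le2^{-k}.$$
Place an interval $U_k$ of length $p_k$ next to the earlier ones, starting at zero. Let $\kappa:[0,1]\to[0,1]$ be smooth, supported in $U_k$, and equal to one on half of it.

Let $P^0$ have location $\vartheta_{k-1}$ and error density $(1-\kappa)f_{k-1}+\kappa\varphi_v$. Its bound satisfies $V\le2v/p_k=2/(kL)$. By $K$-efficiency, the event
$$E_n=\{n^{1/2}|\hat\vartheta-\vartheta_{k-1}|>1\}$$
has $P^0(E_n)\le3K/(kL)$ for large $n$.

Put $s=kn^{-1/2}$ and
$$\vartheta_k=\vartheta_{k-1}-s,\qquad f_k=(1-\kappa)f_{k-1}+\kappa g_{s,v,1-v}.$$
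Let $P^1$ be the law under which $Y-\vartheta_k$ has conditional density $(1-\kappa)f_{k-1}+\kappa\varphi_v(\cdot-s)$. Under both $P^0$ and $P^1$, the new component of the conditional law of $Y$ is $N(\vartheta_{k-1},v)$. All other components differ by a shift $s$ and have variance at least $v_{k-1}$. By (2.2),
$$P^1(E_n)\le\big(LP^0(E_n)\big)^{1/2}\le(3K/k)^{1/2}.$$
The $n$-fold products of $P^1$ and $P_k$ are within $2k^2p_k$ in total variation. Hence
$$P_k(E_n)\le(3K/k)^{1/2}+k^22^{-k}.\tag{3.1}$$

As $n\to\infty$, the total variation distance between $P_k$ and $P_{k-1}$ for one observation is at most $p_k+o(1)$. Fix $n=n_k>n_{k-1}$ so large that (3.1) holds and that both this distance and $s$ are at most $2^{-k}/n_{k-1}$.

Let $\vartheta=\lim\vartheta_k$. Let $f=f_k$ on $U_k$ and $f=\varphi_1$ elsewhere, and call the resulting law $P$. Then $\tau^2\equiv1$. Also $J\le1/v_k$ on $U_k$, so $E[\Phi(J(X))]$ is finite.

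The laws $P_k$ converge to $P$ in total variation. Both the distance between $P_k$ and $P$ and the difference $|\vartheta-\vartheta_k|$ are at most $2^{-k}/n_k$. Thus $P(E_{n_k})\to0$ by (3.1). Outside $E_{n_k}$ we have $n_k^{1/2}|\hat\vartheta-\vartheta|\ge k-2$. □

## 4. Constructions of estimators

We now drop Assumption S, and we do not need error densities. The covariate may take values in any space whose $\sigma$-field is generated by successively finer finite partitions $\Pi_1,\Pi_2,\dots$. This includes all Euclidean spaces, with arbitrary $M$. Cells of $M$-measure zero are ignored.

**Assumption G1.** We have $E[\varepsilon^2]<\infty$ and $\tau^2>0$ almost surely. The map $\eta\mapsto r_{\vartheta+\eta}(x)$ is continuously differentiable on a ball $\|\eta\|\le\delta$, and $G=\sup_{\|\eta\|\le\delta}\|\dot r_{\vartheta+\eta}\|$ satisfies $E[G^2(1+\tau^{-2})]<\infty$. The matrix $\tilde R$ is invertible.

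**Assumption G2.** The variables $h(Y-r_{\vartheta+\eta}(X))$ converge in $L_2$ to $h(\varepsilon)\in L_2$ as $\eta\to0$, and their expectation is differentiable at $\eta=0$ with gradient $m$.

**Assumption G3.** An $n^{1/2}$-consistent estimator of $\vartheta$ is available.

By (2.1), Assumptions S, A1 and A3 imply G1 and G2. In a linear model satisfying G1, least squares provides G3.

We use the discretization of Le Cam (1956) and sample splitting as in Schick (1986). Let $\vartheta^*$ be the preliminary estimator rounded to a grid of mesh $n^{-1/2}$, and write $\hat\varepsilon=Y-r_{\vartheta^*}(X)$. Put
$$\hat Z=\begin{pmatrix}\dot r_{\vartheta^*}(X)\\ \hat\varepsilon h(\hat\varepsilon)\end{pmatrix},\qquad \zeta=\begin{pmatrix}\dot r\\ \rho\end{pmatrix},\qquad W=\frac{\zeta}{\tau^2},\qquad \Gamma=E\Big[\frac{\zeta\zeta^\top}{\tau^2}\Big].$$
The blocks of $\Gamma$ are $\Gamma_{11}=\tilde R$, $\Gamma_{12}=E[\rho\dot r/\tau^2]$ and $\Gamma_{22}=E[\rho^2/\tau^2]\le E[h(\varepsilon)^2]$.

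Fix a nondecreasing function $\psi:[0,\infty)\to[1,\infty)$ that tends to infinity. Set
$$\lambda_n=n^{-1/5}+1/\psi(n^{1/4}),$$
and take $\Pi=\Pi_{k_n}$, where $k_n\to\infty$ so slowly that $|\Pi|\lambda_n\to0$. Let $P'$ be the empirical measure of one half of the sample. For $B\in\Pi$ define
$$A_B=P'[\hat Z1_B],\qquad D_B=P'[\hat\varepsilon^21_B]+\lambda_n,$$
and let
$$\hat W=A_B/D_B\ \text{ on }B,\qquad \hat\Gamma=\sum_{B\in\Pi}A_BA_B^\top/D_B .$$
We compute $\hat\Gamma$ from the first half. Let $\hat W_i$ be $\hat W(X_i)$, computed from the half that does not contain observation $i$. With $e_j$ the $j$-th unit vector, estimate $m$ by
$$\hat m_j=n^{-1/2}\sum_{i=1}^n\big(h(Y_i-r_{\vartheta^*+n^{-1/2}e_j}(X_i))-h(\hat\varepsilon_i)\big).$$
Our estimator is
$$\hat\chi=b^\top\vartheta^*+\frac1n\sum_{i=1}^n\big(h(\hat\varepsilon_i)+(\hat\beta^\top,-1)\hat W_i\hat\varepsilon_i\big),\qquad \hat\beta=\hat\Gamma_{11}^{-1}(b+\hat m+\hat\Gamma_{12}).\tag{4.1}$$
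It is set to zero when the formula is undefined. The conditions for its efficiency involve the truncated conditional variance
$$\sigma^2(X)=E(\varepsilon^2\wedge1\mid X).$$

**Theorem 3.** *The estimator (4.1) is efficient at every law that satisfies Assumptions G1 to G3 and at least one of the following conditions.*

*(a) $E[\varepsilon^2\psi(|\varepsilon|)]<\infty$.*

*(b) The ratio $\tau^2/\sigma^2$ is bounded.*

*(c) The functions $\tau^2$, $G$ and $|h(z)|/(1+|z|)$ are bounded, and $E[\sigma^{-4}]<\infty$.*

**Proof.** By discretization we may take $\vartheta^*=\vartheta+\eta_n$ with $\eta_n=O(n^{-1/2})$ deterministic. We first show that
$$\hat\Gamma=\Gamma+o_p(1)\tag{4.2}$$
and, for each half of the sample,
$$\int\|\hat W-W\|^2\tau^2\,dM=o_p(1).\tag{4.3}$$
For random functions of $x$, convergence in measure and in $L_1$ will refer to the product of the underlying probability and $M$. We write $n'$ for the size of the half sample and $B$ for the cell containing $x$.

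For an integrable function $\xi$ of $(X,Y)$ put $H_n[\xi]=P'[\xi1_B]/M(B)$. Its $L_1$ norm is at most $E|\xi|$. If $\xi$ is bounded, its $L_1$ distance from $E(\xi\mid\Pi)$ is at most $(|\Pi|/n')^{1/2}\|\xi\|_\infty$. Truncation and martingale convergence therefore show that $H_n[\xi_n]\to E(\xi\mid X)$ in $L_1$ whenever $\xi_n\to\xi$ in $L_1$.

By G1 and G2 this applies to $\hat Z$, $\hat\varepsilon^2$ and $h(\hat\varepsilon)^2$. Moreover, $\lambda_n/M(B)$ has integral at most $|\Pi|\lambda_n\to0$. Hence
$$\hat W\to W,\qquad \hat W\hat W^\top\frac{D_B}{M(B)}\to\frac{\zeta\zeta^\top}{\tau^2}\qquad\text{in measure.}\tag{4.4}$$
The $M$-integral of the second expression is $\hat\Gamma$. To obtain (4.2) and (4.3), it remains to find dominating sequences that converge in $L_1$.

For square-integrable $\xi$, summing variances over the cells gives
$$E\Big[\max_B\big(P'[\xi1_B]-E[\xi1_B]\big)^2\Big]\le E[\xi^2]/n'.\tag{4.5}$$
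Apply this to $\xi=\varepsilon^2\wedge n^{1/2}$, for which $E[\xi^2]\le n^{1/2}E[\varepsilon^2]$. The map $z\mapsto z^2\wedge n^{1/2}$ has Lipschitz constant $2n^{1/4}$, and $|\hat\varepsilon-\varepsilon|\le\|\eta_n\|G$. Thus, uniformly in $B$,
$$P'[\hat\varepsilon^21_B]\ge E[(\varepsilon^2\wedge n^{1/2})1_B]-O_p(n^{-1/4}).$$
In case (a) we also have $E[\varepsilon^21(|\varepsilon|>n^{1/4})]=o(\lambda_n)$.

Put $\sigma_*=\tau$ in case (a), and $\sigma_*=\sigma$ otherwise. Using (4.5) also for $\xi=G$ and $\xi=1$, we find events $\Omega_n$, with probability tending to one, on which
$$D_B\ge E[\sigma_*^21_B]\vee\lambda_n,\qquad P'[G1_B]\le E[G1_B]+\lambda_n,\qquad P'[1_B]\le M(B)+\lambda_n\tag{4.6}$$
for all $B$. The Cauchy–Schwarz inequality gives
$$E[G1_B]^2\le E[G^2\sigma_*^{-2}1_B]\,E[\sigma_*^21_B],\qquad P'[\hat\varepsilon h(\hat\varepsilon)1_B]^2\le D_B\,P'[h(\hat\varepsilon)^21_B].$$
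Consequently, on $\Omega_n$,
$$\|\hat W\|^2\frac{D_B}{M(B)}\le F_n:=2E(G^2/\sigma_*^2\mid\Pi)+\frac{2\lambda_n}{M(B)}+H_n[h(\hat\varepsilon)^2].\tag{4.7}$$
In all three cases $E[G^2/\sigma_*^2]$ is finite, so $F_n$ converges in $L_1$. Dominated convergence and (4.4) yield (4.2). We note for later use that, with $\sigma_*=\sigma$, this proves (4.2) whenever $E[G^2/\sigma^2]<\infty$.

In cases (a) and (b) we have $E[\tau^21_B]\le CD_B$ on $\Omega_n$. By (4.7),
$$\|\hat W\|^2\tau^2\le CF_n\,\frac{\tau^2}{E(\tau^2\mid\Pi)}\qquad\text{on }\Omega_n .$$
The right-hand side has the same limit in measure as $CF_n$. It also has the same integral, because $F_n$ is constant on cells. By Scheffé's lemma it converges in $L_1$, and (4.3) follows.

In case (c) we have $\|\hat Z\|\le C(1+\hat\varepsilon^2)$. By (4.6), $\sigma^2\le1$ and Jensen's inequality,
$$\|\hat W\|\le C\Big(1+\frac1{E(\sigma^2\mid\Pi)}\Big)\le2C\,E(\sigma^{-2}\mid\Pi)\qquad\text{on }\Omega_n .$$
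The last expression converges in $L_2(M)$, and $\tau^2$ is bounded. Again (4.3) follows.

We turn to the expansion of $\hat\chi$. Assumption G2 and Chebyshev's inequality give
$$\frac1n\sum_{i=1}^nh(\hat\varepsilon_i)=\frac1n\sum_{i=1}^nh(\varepsilon_i)+m^\top\eta_n+o_p(n^{-1/2}).\tag{4.8}$$
The same expansion at $\eta_n+n^{-1/2}e_j$ shows that $\hat m=m+o_p(1)$. Hence $\hat\beta=\beta+o_p(1)$.

Next, sum over one half of the sample and condition on the other. The sum of the terms $(\hat W_i-W(X_i))\varepsilon_i$ is conditionally centered, with conditional second moment $o_p(n)$ by (4.3). Each term $\|\hat W_i-W(X_i)\|\,|\hat\varepsilon_i-\varepsilon_i|$ has conditional mean at most
$$\|\eta_n\|\Big(E[G^2/\tau^2]\int\|\hat W-W\|^2\tau^2dM\Big)^{1/2}=o_p(n^{-1/2}).$$
We may therefore replace $\hat W_i$ by $W(X_i)$. Since $E[\|W\|G]<\infty$, dominated convergence and the law of large numbers now give
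$$\frac1n\sum_{i=1}^n\hat W_i\hat\varepsilon_i=\frac1n\sum_{i=1}^nW(X_i)\varepsilon_i-E[W\dot r^\top]\eta_n+o_p(n^{-1/2}).\tag{4.9}$$
Insert (4.8) and (4.9) into (4.1). The terms in $\eta_n$ cancel, because
$$(\beta^\top,-1)E[W\dot r^\top]=(b+m)^\top .$$
Since $(\beta^\top,-1)W=a$, the influence function is (1.1). □

Assumptions A1 and A2 imply (b). Indeed, if $c$ is a positive lower bound for $\tau^2$, then A2 gives $\sigma^2\ge c/(2A^2)$ for some large $A$. Condition (b) also holds in the type I model, in which $\varepsilon$ and $X$ are independent.

If $|h(z)|/|z|\to\infty$ as $|z|\to\infty$, then $E[h(\varepsilon)^2]<\infty$ already implies (a) for a function $\psi$ determined by $h$. Thus the error variance can be estimated efficiently under G1 to G3 alone. By Theorem 1, the mean absolute error cannot.

We now give up an arbitrarily small factor. That finitely many instruments can approximate the bound at a given law goes back to Chamberlain (1987). The number required depends on the law, and we use (4.2) to select it.

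**Theorem 4.** *For every $K>1$ there is an estimator that is asymptotically linear with variance at most $KV$, and hence $K$-efficient, at every law satisfying Assumptions G1 to G3, $E[G^2/\sigma^2]<\infty$ and $V>0$.*

**Proof.** Let $\hat\chi^{[k]}$ and $\hat\Gamma^{[k]}$ be constructed as before, but with the fixed partition $\Pi_k$. By the law of large numbers, the estimated weights converge on each cell $B$ to $W^{[k]}=E[\zeta1_B]/E[\tau^21_B]$. Likewise, $\hat\Gamma^{[k]}$ converges in probability to
$$\Gamma^{[k]}=E[W^{[k]}\zeta^\top]=E[W^{[k]}W^{[k]\top}\tau^2].$$
The function $W^{[k]}$ is the conditional expectation of $W$ given $\Pi_k$ under the finite measure $\tau^2dM$. Martingale convergence gives $\Gamma^{[k]}\to\Gamma$.

Expansion (4.9) holds with $W^{[k]}$ in place of $W$. If $\Gamma^{[k]}_{11}$ is invertible, the same cancellation as before shows that $\hat\chi^{[k]}$ is asymptotically linear. Its variance is
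$$V_k=\operatorname{Var}h(\varepsilon)-\Gamma_{22}^{[k]}+\big(b+m+\Gamma_{12}^{[k]}\big)^\top\big(\Gamma_{11}^{[k]}\big)^{-1}\big(b+m+\Gamma_{12}^{[k]}\big),$$
and $V_k\to V$.

Let $\theta:\mathbf R\to[0,1]$ be continuous, equal to one in a neighborhood of $1$, and zero outside $(1/K,K)$. Put
$$\alpha_k=\theta\big(\det\Gamma^{[k]}_{11}/\det\Gamma_{11}\big)\,\theta(V_k/V),$$
interpreted as zero if the first factor vanishes. Define $\hat\alpha_k$ by substituting $\hat\Gamma^{[k]}$, $\hat\Gamma$, $\hat m$ and the sample variance of the $h(\hat\varepsilon_i)$. As noted after (4.7), the matrix $\hat\Gamma$ is consistent. Hence $\hat\alpha_k\to\alpha_k$ in probability for every $k$. Moreover, there is a $k_0$ such that $\hat\alpha_{k_0}=1$ with probability tending to one.

Consider the estimator
$$\sum_{k=1}^n\hat\alpha_k\prod_{j<k}(1-\hat\alpha_j)\,\hat\chi^{[k]}.$$
With probability tending to one, its coefficients sum to one and vanish whenever $k>k_0$ or $\Gamma_{11}^{[k]}$ is singular. They converge in probability to constants, which are zero unless $V_k\le KV$. The estimator is thus asymptotically linear, and its influence function is a convex combination of functions with variance at most $KV$. □

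## 5. Conditions for attaining the efficiency bound

For $q>0$, let $\mathcal P_q$ be the model of all $(\vartheta,f)$ such that A1 holds, each $f(x,\cdot)$ is absolutely continuous, and $E[J(X)^q]<\infty$. In this section we suppose that Assumption S holds and that some estimator of $\vartheta$ is $n^{1/2}$-consistent at every law in $\mathcal P_1$. The latter is automatic for linear regression.

**Corollary.** *Under these assumptions the following statements hold.*

*(a) If $q\ge2$, there is an estimator that is efficient throughout $\mathcal P_q$.*

*(b) If $1\le q<2$, there is no such estimator. For each $K>1$, however, there is an estimator that is $K$-efficient at every law in $\mathcal P_q$ with $V>0$.*

*(c) If $0<q<1$, then in the location model no estimator of $\vartheta$ is $K$-efficient throughout $\mathcal P_q$, for any finite $K$.*

**Proof.** Put $y=1\wedge(4J(x)^{1/2})^{-1}$. Since $f(x,z)\le J(x)^{1/2}$, we have $P(|\varepsilon|\le y\mid X=x)\le1/2$. Thus $\sigma^2(x)\ge y^2/2$, and
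$$\sigma^{-2}\le2+32J .$$
Part (a) now follows from Theorem 3(c), and the second assertion of (b) from Theorem 4.

Every $\mathcal P_q$ contains $\Theta\times\mathcal N$, and both efficiency and $K$-efficiency imply $n^{1/2}$-consistency. The negative assertions therefore follow from Theorems 1(a) and 2 with $\Phi(y)=y^q$. □

Finally, we show that condition (a) of Theorem 3 cannot be replaced by a weaker condition on the tails. Put
$$T_f(y)=E[\varepsilon^21(|\varepsilon|>y)].$$
Let $\mathcal F$ be a nonempty class of conditionally centered densities satisfying A1 and A3. We call $\mathcal F$ a *tail class* if, along with any $f$, it contains every conditionally centered $\tilde f$ that satisfies A1 and A3 and has
$$T_{\tilde f}(y)=O\big(T_f(y)+e^{-y}\big)\qquad\text{as }y\to\infty .$$
Examples are the class defined by $E|\varepsilon|^{2+\delta}<\infty$, the class defined by $E[\varepsilon^2\log(1+|\varepsilon|)]<\infty$, and arbitrary unions of tail classes.

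**Theorem 5.** *Under the assumptions of this section, let $\mathcal F$ be a tail class. There is an estimator that is efficient throughout $\Theta\times\mathcal F$ if and only if there is a nondecreasing function $\psi:[0,\infty)\to[1,\infty)$, tending to infinity, such that*
$$E[\varepsilon^2\psi(|\varepsilon|)]<\infty\qquad\text{for every }f\in\mathcal F .$$

**Proof.** Sufficiency follows from Theorem 3(a).

For necessity, let $\hat\chi$ be efficient throughout $\Theta\times\mathcal F$. Since $\mathcal N\subset\mathcal F$, Lemma 2 applies. Take $w_k=1-v_k$, and choose $y_k\uparrow\infty$ such that
$$\int_{|z|>y}z^2g_{s_k,v_k,w_k}(z)\,dz\le e^{-y}\qquad\text{for }y\ge y_k .$$

Let $f\in\mathcal F$, and suppose that $S=\{k:T_f(y_k)\ge p_k\}$ is infinite. For $y>0$, let $j$ be the first index in $S$ with $y_j>y$. Since $p_{k+1}\le p_k/2$,
$$T_{f_S}(y)\le T_{f_0}(y)+e^{-y}+\sum_{k\ge j}p_k\le Ce^{-y}+2T_f(y_j)\le Ce^{-y}+2T_f(y).$$
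The density $f_S$ satisfies A1 and A3, and so belongs to $\mathcal F$. But $\hat\chi$ is not $n^{1/2}$-consistent at $(\vartheta,f_S)$, a contradiction.

Thus every $f\in\mathcal F$ has $T_f(y_k)<p_k$ for all large $k$. The function $\psi(y)=1+\#\{k:y_k<y\}$ does not depend on $f$, and
$$E[\varepsilon^2\psi(|\varepsilon|)]=E[\varepsilon^2]+\sum_kT_f(y_k)<\infty .\qquad\square$$

We end with two comments on the scope of the lower bounds. First, they use that the constants in A1 may depend on the law, as they do in MSW. They do not apply to a model with a known numerical lower bound on $\tau^2$, since such a model does not contain $\mathcal N$.

Second, no general rate of divergence can be added to Theorems 1 and 2. In the location model, let $c_n\to\infty$ arbitrarily slowly, and project (4.1) onto the interval of radius $c_nn^{-1/2}$ around the sample mean. The resulting estimator is still efficient on $\mathbf R\times\mathcal N$, and its error is $O_p(c_nn^{-1/2})$ whenever the error variance is finite.
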